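# One-step M-estimation in the nearly saturated linear model

Claude

*Autonomous unpublished manuscript*

**Abstract** The one-step penalized M-estimator of Wang and Zhu starts from the non-penalized M-estimator, so it is defined whenever $p<n$. We ask how many residual degrees of freedom $n-p$ it needs for the oracle property. For Gaussian designs we find a sharp threshold, valid for any continuous error distribution. With finite variance, $n-p\gg\log n$ is necessary and sufficient. With tail index $\nu<2$, the condition is $n-p\gg n^{1-\nu/2}\log n$ for least absolute deviation and quantile regression, and $n-p\gg n^{2/\nu-1}\log n$ for least squares. Huber regression has the first threshold for $\nu\le1$, the second for $\nu>3/2$, and a third in between. For such errors with a bounded density, no regression equivariant initial estimator, convex or not, improves on least absolute deviation.

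**Keywords:** M-estimation; Local linear approximation; Oracle property; Heavy tails; Equivariance

*AMS Classification:* 62J05, 62F12, 62F35.

## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$. The design $X=(x_1,\dots,x_n)^T=(X_1,\dots,X_p)$ has $p=p_n$ columns, and most entries of $\beta_0$ vanish. Given a convex loss $\rho$, let $\tilde\beta$ minimize $\sum_i\rho(y_i-x_i^T\beta)$. Following the local linear approximation of Zou and Li (2008) [1], Wang and Zhu (2018) [2] studied the minimizer $\hat\beta$ of
$$Q_n(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\sum_{j=1}^p\omega_j|\beta_j|,\qquad \omega_j=p'_{\lambda_n}(|\tilde\beta_j|).\tag{1.1}$$
We use the SCAD penalty, whose derivative $p'_\lambda$ equals $\lambda$ on $[0,\lambda]$, falls linearly on $[\lambda,a\lambda]$ and vanishes afterwards, with $a>2$ fixed. The main examples of $\rho$ are the least absolute deviation (LAD), quantile, Huber and least squares losses.

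Much work has gone into enlarging the admissible dimension. Li, Peng and Zhu (2011) [3] obtained the oracle property of a non-concave penalized M-estimator when $p^2/n\to0$, and [2] works with $p=O(n^{1/2})$. Fan, Xue and Zou (2014) [4] allow $p>n$, but they start from a penalized estimator.

For $\tilde\beta$ itself, exact errors are known when $p/n$ has a limit below one. See El Karoui et al. (2013) [5], Donoho and Montanari (2016) [6], Thrampoulidis, Abbasi and Hassibi (2018) [7], and Bellec and Koriyama (2023) [8]. In that regime the best loss depends on the error distribution (Bean et al. (2013) [9]).

LAD is also equivalent to basis pursuit with $n-p$ measurements of $\varepsilon$ (Candès and Tao (2005) [10]). For basis pursuit, Wojtaszczyk (2010) [11] bounded the error for each vector up to constants. Donoho et al. (2011) [12] found exact worst-case errors over $\ell_q$ balls, and Wang, Donhauser and Yang (2022) [13] found the exact error for sparse vectors with noisy measurements.

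This paper asks: **how close to $n$ can $p$ be in (1.1), and which loss allows the largest $p$?** We answer both questions for Gaussian designs. We also show that for power tails the answer cannot be improved by any equivariant initial estimator.

## 2 Main results

Put
$$m=n-p,\qquad \alpha=\sqrt{2\log(n/m)},\qquad r=\|X(\tilde\beta-\beta_0)\|/\sqrt m .$$
The nonzero coefficients are the first $k=k_n$ ones, and the subscripts $(1)$ and $(2)$ refer to the first $k$ and the last $p-k$ covariates. The oracle estimator $\hat\beta^o$ is the M-estimator under the constraint $\beta_{(2)}=0$. We use the following assumptions.

$(A_1)$ The function $\rho:\mathbb R\to\mathbb R$ is convex, and $0$ is its only minimizer. It may depend on $n$.

$(A_2)$ The errors are i.i.d. with a fixed continuous distribution, and are independent of $X$.

$(A_3)$ The $x_i$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.

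$(A_4)$ $m\to\infty$ and $m/n\to0$.

$(A_5)$ $1\le k=O(n^\zeta)$ for some $\zeta\in(0,1)$, and $\min_{j\le k}|\beta_{0j}|$ is bounded away from zero.

Condition $(A_2)$ involves no moments, symmetry or centering. Conditions $(A_3)$ and $(A_5)$ cover the simulation model of [2], while $(A_4)$ replaces $p=O(n^{1/2})$.

We say that (1.1) *has the oracle property* if, for some nonrandom $\lambda_n\to0$, its unique minimizer is $\hat\beta^o$ with probability tending to one. We say that it *fails to be sparse* if, for every $\lambda_n=o_P(1)$, data-driven or not, the probability that some minimizer has $\hat\beta_{(2)}=0$ does not tend to one.

Let $h=(h_-,h_+)$ with $\min(h_-,h_+)=1$. For $c>0$, let $\rho'_{c,h}(t)$ be $t/c$ clipped to $[-h_-,h_+]$, and let $\rho_{0,h}(t)=h_+t^++h_-t^-$. Up to constant factors this family contains the LAD, quantile and Huber losses. Define
$$W(t)=\sum_i\min(\varepsilon_i^2,t^2),\qquad W_h(t)=\sum_i\min(\varepsilon_i^2,h_{\operatorname{sgn}\varepsilon_i}^2t^2).$$

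**Theorem 2.1 (Error of the initial estimator)** Assume $(A_3)$ and $(A_4)$. There is a sequence $\delta_n\to0$ such that, for every fixed $\varepsilon\in\mathbb R^n$ without zero entries, the following hold on one event of probability at least $1-\delta_n$.

(1) For every $\rho$ satisfying $(A_1)$ and every minimizer $\tilde\beta$, we have $r>0$ and
$$(1-\delta_n)W(\alpha r)\le mr^2\le(1+\delta_n)\|\varepsilon\|^2 .$$

(2) For every loss $\rho_{c,h}$ and every minimizer $\tilde\beta$,
$$\left|\frac{mr^2}{W_h(\max\{\alpha r,\ cn/m\})}-1\right|\le\delta_n .$$

**Remark 2.1** Let $\sigma_j^2$ be the sum of the $\varepsilon_i^2$ after the $j$ largest are deleted, and put
$$\mathcal R(x)=\min_{0\le j<x/\alpha^2}\frac{\sigma_j^2}{x-2j\log(n/m)} .$$
Since $W(t)=\min_j(jt^2+\sigma_j^2)$, every loss has $r^2\ge\mathcal R(m+o(m))$, while LAD has $r^2\le\mathcal R(m-o(m))$. Thus LAD discards the best number of outliers, at a price of $2\log(n/m)$ degrees of freedom each. Least squares corresponds to $j=0$ and attains the upper bound in (1).

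The next result is stated in terms of
$$L=\sup_{M>0}\ \limsup_{n\to\infty}\ \frac1m\,E\min\{M\varepsilon_1^2\log n,\ 2n\log(n/m)\}.$$

**Theorem 2.2 (Oracle property)** Assume $(A_2)$–$(A_5)$. If $L<1$, then (1.1) with the LAD loss has the oracle property. If $L>1$, then (1.1) fails to be sparse for every nonrandom sequence of losses satisfying $(A_1)$.

**Remark 2.2** The constant matters for very heavy tails. If $P(|\varepsilon_1|>t)\sim1/\log t$ and $m\sim\gamma n\log\log n/\log n$, then $L=4/\gamma$. The case $L=1$ is not decided here.

We now specialize to power tails: for constants $\kappa_1,\kappa_2>0$ and $0<\nu<2$,
$$\kappa_1t^{-\nu}\le P(|\varepsilon_1|>t)\le\kappa_2t^{-\nu}\qquad(t\ge1).\tag{2.1}$$
Put
$$m_1=n^{1-\nu/2}\log n,\qquad m_2=(n^{2-\nu}\log n)^{1/(3-\nu)},\qquad m_3=n^{2/\nu-1}\log n .$$

**Theorem 2.3 (Thresholds of the four losses)** Assume $(A_2)$–$(A_5)$, and fix the quantile level and the Huber constant. With $m^*$ as below, (1.1) has the oracle property if $m/m^*\to\infty$, and fails to be sparse otherwise.

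| Errors | LAD, quantile | Huber | Least squares |
|---|---|---|---|
| (2.1), $0<\nu\le1$ | $m_1$ | $m_1$ | $m_3$ (exceeds $n$) |
| (2.1), $1<\nu\le3/2$ | $m_1$ | $m_2$ | $m_3$ |
| (2.1), $3/2<\nu<2$ | $m_1$ | $m_3$ | $m_3$ |
| $E\varepsilon_1^2<\infty$ | $\log n$ | $\log n$ | $\log n$ |

**Remark 2.3** A bounded score is therefore not enough to reach the LAD threshold. By Theorem 2.1(2), Huber's estimator clips the errors at a level of at least about $cn/m$, rather than $c$.

An estimator is *regression equivariant* if $\tilde\beta(X,Y+Xb)=\tilde\beta(X,Y)+b$ for all $b$. This class includes redescending M-estimators, least trimmed squares, S-estimators and Pitman estimators that use the true error density.

**Theorem 2.4 (Optimality among equivariant initial estimators)** Assume $(A_1)$–$(A_5)$ and (2.1), and let the errors have a bounded density. Suppose that $m/m_1$ does not tend to infinity. Then for every regression equivariant $\tilde\beta$, the error $\|\tilde\beta-\beta_0\|_\infty$ does not tend to zero in probability, and (1.1) started from $\tilde\beta$ fails to be sparse.

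**Remark 2.4** The order of the upper bound for the LAD error can also be derived from [11]. The main new points are the thresholds for (1.1), their necessity, the three Huber regimes and the lower bound beyond convex methods. A penalized start as in [4] escapes Theorem 2.4 because it is not equivariant.

## 3 Proofs of main results

The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $g$ is a standard Gaussian vector. We write "whp" for "with probability tending to one". The column space $V$ of $X$ is uniformly distributed. Hence we may write $V=\ker\Gamma^T$, where $\Gamma$ is an $n\times m$ standard Gaussian matrix and $(X,\Gamma)$ is independent of $\varepsilon$.

We use two known inequalities. First, if $f:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then
$$P\Big(\sup_{\|w\|=1}|f(\Gamma w)-Ef(g)|>\ell(C\sqrt m+t)\Big)\le e^{-t^2/2}.\tag{3.1}$$
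This is the argument of Schechtman [14]. For unit vectors $w,w'$, the vectors $\Gamma(w+w')$ and $\Gamma(w-w')$ are independent, so $f(\Gamma w)-f(\Gamma w')$ is subgaussian on the scale $\ell\|w-w'\|$. Dudley's bound and Gaussian concentration then give (3.1).

Second, for any set $\mathcal D$ of unit vectors, Gordon's inequality [15] gives
$$P\Big(\inf_{v\in\mathcal D}\|\Gamma^Tv\|\le\sqrt{m-1}-E\sup_{v\in\mathcal D}\langle g,v\rangle-t\Big)\le e^{-t^2/2}.\tag{3.2}$$

Fix $\varepsilon$. Let $s=\lceil m/\alpha\rceil=o(m)$, let $T$ index the $s$ largest $|\varepsilon_i|$, and put $U=\mathbb R^T+\mathbb R\varepsilon_{T^c}$. Subvectors are padded with zeros when necessary, and $P_U$ is the orthogonal projection onto $U$. Define
$$H_j(z)=\max_{I\subset T^c,\,|I|\le j}\sum_{i\in I}z_i .$$
Put $G_j=EH_j(g)$ for $m\le j\le n-s$, and $G_j=jG_m/m$ for $0\le j<m$. Gaussian tail integration gives $E\|(|g|-\alpha)^+\|^2\le Cm/\alpha^3$. Moreover,
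$$G_m\sim m\alpha,\qquad G_{2m}\sim2m\alpha,\qquad G_j\ge\kappa\max\{j,\alpha\sqrt{jm}\}\quad(j\ge m).\tag{3.3}$$
The upper estimates follow from $H_j(g)\le j\alpha+\sum_i(g_i-\alpha)^+$. For the lower ones, split $T^c$ into $j$ nearly equal blocks and take the largest positive part in each. This gives the two equivalences and $G_j\ge\kappa j\sqrt{\log(en/j)}$, which implies the last bound.

Finally, for $d$ supported on $T^c$, put
$$\Omega(d)=\int_0^\infty\big(G_{\#\{i:d_i>t\}}+G_{\#\{i:d_i<-t\}}\big)\,dt .$$

**Lemma 3.1** The following hold whp, uniformly over $\psi=\Gamma w$ with $\|w\|=1$. The probability bound and the $o(1)$ terms do not depend on $\varepsilon$.

(a) $\|P_U\psi\|\le(1+o(1))\sqrt m$, $\ \|\psi_{T^c}\|^2\sim n$, and $\|(|\psi|-\alpha)^+\|\le C\sqrt m$.

(b) $H_j(\psi)\sim G_j$ uniformly in $j\ge m$.

(c) If $u\in U$, $d\in\mathbb R^{T^c}$, $v=u-d\in V$ and $\|u\|,\|d\|\le2\|v\|$, then $\Omega(d)\ge(1-o(1))\sqrt m\|v\|$.

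**Proof.** An $(s+1)\times m$ Gaussian matrix has norm at most $(1+o(1))\sqrt m$ whp, which is the first claim of (a). The other two follow from (3.1) with $t=\sqrt m$.

Fix $\eta\in(0,1)$. Apply (3.1) to $H_j$ with $\ell=\sqrt j$ and $t=\eta G_j/\sqrt j$. By (3.3), the relative deviation is at most $C/\alpha+\eta$, except with probability $e^{-\kappa\eta^2j}$. Summing over $j\ge m$ proves (b).

For (c), let $\Lambda$ be the maximum of $m\alpha/G_m$ and of $H_j(\pm g)/G_j$ over $j\ge m$. Since $P(H_j(g)>(1+t)G_j)\le e^{-\kappa t^2j}$, we have $E\Lambda\le1+o(1)$. The sum of $\min(\pm g_i,\alpha)$ over any $j$ indices of $T^c$ is at most $\Lambda G_j$. Integrating over the level sets of $d^+$ and $d^-$ gives
$$\langle g,d\rangle\le\Lambda\,\Omega(d)+\|(|g|-\alpha)^+\|\,\|d\| .$$
Let $\mathcal D$ consist of the unit vectors $d-u$ with $\|u\|,\|d\|\le2$ and $\Omega(d)\le(1-\eta)\sqrt m$. Then
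$$E\sup_{v\in\mathcal D}\langle g,v\rangle\le(1-\eta)\sqrt m\,E\Lambda+C\sqrt{m/\alpha^3}+2\sqrt{s+1}\le(1-\eta+o(1))\sqrt m .$$
By (3.2), $V$ misses $\mathcal D$ whp. Letting $\eta\to0$ slowly completes the proof. $\Box$

**The proof of Theorem 2.1:** We argue deterministically on the event of Lemma 3.1, and assume $\varepsilon\notin V$, which holds almost surely. All estimates are therefore uniform in $\rho$. Put
$$v=X(\tilde\beta-\beta_0),\qquad e=\varepsilon-v,\qquad d=e_{T^c},\qquad u=v_T+\varepsilon_{T^c},$$
so that $v=u-d$.

Optimality gives $\varphi\in V^\perp$ with $\varphi_i\in\partial\rho(e_i)$. By $(A_1)$, $\varphi_ie_i>0$ whenever $e_i\ne0$, so $\varphi\neq0$. Choose $\theta>0$ such that $\psi=\theta\varphi$ equals $\Gamma w$ for a unit vector $w$.

*Step 1.* By monotonicity of $\partial\rho$, the sum of $\psi_i$ over a level set $\{d_i>t\}$ of size $j$, with $t>0$, equals $H_j(\psi)$. The same holds for $-\psi$ and $-d$. Also $H_j\ge(j/m)H_m$ for $j<m$. Since $\psi\perp v$, parts (a) and (b) give
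$$(1-o(1))\Omega(d)\le\langle\psi,d\rangle=\langle P_U\psi,u\rangle\le(1+o(1))\sqrt m\|u\|.\tag{3.4}$$

*Step 2.* By (b) and (3.3), the $m$th largest entry of $\psi_{T^c}$ is at least $(H_{2m}(\psi)-H_m(\psi))/m\ge\alpha_-$, for a nonrandom $\alpha_-\sim\alpha$. The same is true of $-\psi$.

Suppose that $i\in T$ and $|\psi_i|<\alpha_-$. If $e_i\ne0$, monotonicity gives $m$ entries of $d$ with the sign of $e_i$ and modulus at least $|e_i|$. Hence
$$|e_i|\le\Omega(d)/G_m\le C\|u\|/(\alpha\sqrt m).\tag{3.5}$$
By (a), at most $Cm/\alpha^2\le s/2$ indices of $T$ have $|\psi_i|\ge\alpha_-$. One of the remaining indices has $|v_i|\le\|u\|\sqrt{2/s}$. For this index, $|\varepsilon_i|\le|v_i|+|e_i|$, so the definition of $T$ yields
$$\|\varepsilon_{T^c}\|_\infty\le C\|u\|/\sqrt s .\tag{3.6}$$

For $I\subset T^c$ of size $j$, (3.3) and (3.6) give
$$\sum_{i\in I}|\varepsilon_i|\le\|u\|\min\{Cj/\sqrt s,\sqrt j\}\le CG_j\|u\|/(\alpha\sqrt s).$$
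Integrating over level sets and using (3.4),
$$|\langle u,d\rangle|=|\langle\varepsilon_{T^c},d\rangle|\le C\,\Omega(d)\|u\|/(\alpha\sqrt s)\le C\|u\|^2/\sqrt\alpha .$$
Consequently
$$\|v\|^2=(1+o(1))\|u\|^2+\|d\|^2 .\tag{3.7}$$
In particular $r>0$, because $u\ne0$.

*Step 3.* By (3.7), part (c) applies, and $\|u\|\le(1+o(1))\|v\|$. Every term of (3.4) is therefore $(1+o(1))\sqrt m\|v\|$. Thus $\|u\|\sim\|v\|$, and expanding the square gives $\|rP_U\psi-u\|^2=o(\|v\|^2)$. Restricting to $T$ and using (3.7) again, we obtain
$$\langle\psi,d\rangle\sim mr,\qquad\|d\|=o(\|v\|),\qquad\|r\psi_T-v_T\|=o(\|v\|).\tag{3.8}$$

*Step 4: part (1).* For $i\in T$,
$$\min(|\varepsilon_i|,\alpha_-r)\le|v_i|+|r\psi_i-v_i|+|e_i|1\{|\psi_i|<\alpha_-\}.$$
For $i\notin T$, we have $|\varepsilon_i-v_i|=|d_i|$. So (3.5) and (3.8) give $W(\alpha_-r)\le(1+o(1))\|v\|^2$. This is the lower bound, since $W(t)$ is nondecreasing and $W(t)/t^2$ is nonincreasing.

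For $i\in T$ put $\varepsilon_i^*=e_i+r\psi_i$, so that $\|\varepsilon_T^*-\varepsilon_T\|=o(\|v\|)$. Since $e_i\psi_i\ge0$, we have $|r\psi_i|\le|\varepsilon_i^*|$. With (3.8) this gives $\|v\|\le\|\varepsilon\|+o(\|v\|)$, which is the upper bound.

*Step 5: part (2).* For $\rho_{c,h}$ write $e_i=c\varphi_i+\pi_i$. Here $|\pi_i|\le|e_i|$, $\pi_i\varphi_i\ge0$, and $\pi_i=0$ unless $\varphi_i\in\{-h_-,h_+\}$. Step 2 gives $\theta\ge\alpha_-$. By (a) and (3.8),
$$(1+o(1))mr=(1+o(1))cn/\theta+\langle\psi,\pi_{T^c}\rangle .\tag{3.9}$$
So $b=r\theta$ satisfies $b\ge(1-o(1))\max\{\alpha r,cn/m\}$.

Fix $\eta>0$ and suppose that $\theta>(1+\eta)\alpha$. On the support of $\pi$ we then have $|\psi_i|\le(1+1/\eta)(|\psi_i|-\alpha)$. By (a), the last term of (3.9) is at most $C(1+1/\eta)\sqrt m\|d\|=o(mr)$, so $b\sim cn/m$. As $\eta$ is arbitrary, in all cases
$$b\sim\max\{\alpha r,cn/m\},\qquad c=o(b).$$

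Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-(b+c)h_-,(b+c)h_+]$. From $\varepsilon_i^*=(b+c)\varphi_i+\pi_i$ we get
$$[\varepsilon_T^*]=(b+c)\varphi_T=(1+c/b)\,r\psi_T .$$
By (3.6), $\|\varepsilon_{T^c}\|_\infty\le Cr\sqrt\alpha=o(b)$, so $[\varepsilon_{T^c}]=\varepsilon_{T^c}$. Clipping is 1-Lipschitz, so (3.8) gives $\|v-[\varepsilon]\|=o(\|v\|)$. Hence $mr^2\sim W_h(b+c)\sim W_h(\max\{\alpha r,cn/m\})$. $\Box$

The next three lemmas connect $r$ with (1.1). In them $\rho$ is nonrandom and $(A_1)$–$(A_5)$ hold. Write $X^+=(X^TX)^{-1}X^T$.

**Lemma 3.2** (1) The M-estimators $\tilde\beta$ and $\hat\beta^o$ are almost surely unique.

(2) Let $v\in V$ be conditionally independent of $X$ given $V$, and put $\Delta=\|v\|\sqrt{\log n/(mn)}$. Then whp $\|X^+v\|_\infty\le C\Delta$, and $|(X^+v)_j|\ge\kappa\Delta$ for more than $4k$ indices $j>k$.

**Proof.** (1) Suppose that $e\ne e'$ are optimal residual vectors, and let $\varphi\in V^\perp$ be a score vector for $e$. Each subgradient inequality between $e_i$ and $e_i'$ must be an equality. Almost surely, every nonzero vector of $V$ has at least $m+1$ nonzero entries. So $m+1$ entries of $\varphi$ are slopes of affine pieces of $\rho$.

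These slopes are nonzero and form a countable set. The projection of $V^\perp$ onto $m+1$ given coordinates is a uniformly distributed hyperplane, which almost surely misses any given countable set of nonzero vectors. The proof for $\hat\beta^o$ is the same, with $n-k$ in place of $m$.

(2) Write $X=Z\Sigma^{1/2}$ and $Z=O_1\Theta O_2^T$, a singular value decomposition with independent factors and uniformly distributed $O_1,O_2$. Given $V$ and $v\ne0$, the direction of $O_1^Tv$ is uniform. Thus $\|Z^+v\|^2/\|v\|^2$ has the law of $((Z^TZ)^{-1})_{11}$, namely $1/\chi^2_{m+1}$. The direction of $Z^+v$ is uniform because of $O_2$. Therefore
$$X^+v=(1+o_P(1))\|v\|(mn)^{-1/2}\xi,\qquad\xi\sim N(0,\Sigma^{-1}),$$
where the factor $1+o_P(1)$ is scalar. A union bound gives the first claim.

For the second, write $\xi=\tau_2^{-1/2}g+\xi'$ with independent Gaussian terms. Given $\xi'$, the events $|\xi_j|>\sqrt{(1-\zeta)\log n/\tau_2}$ are independent, and each has probability at least $\kappa n^{-(1-\zeta)/2}/\sqrt{\log n}$. Their expected number is of larger order than $n^\zeta$, and Chebyshev's inequality finishes the proof. $\Box$

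**Lemma 3.3** Almost surely, the following holds for all weights $\omega_j\ge0$. If more than $2k$ weights with $j>k$ vanish, then no minimizer of $Q_n$ has $\hat\beta_{(2)}=0$.

**Proof.** Let $z_i^T$ be the rows of $X_{(1)}$. A minimizer with $\hat\beta_{(2)}=0$ would give a set $J\subset\{k+1,\dots,p\}$ of size $2k+1$ and a nonzero vector
$$\varphi\in\Psi=\bigcup_{\gamma\in\mathbb R^k}\prod_i\partial\rho(\varepsilon_i-z_i^T\gamma)\quad\text{with}\quad X_J^T\varphi=0 .$$
Fix $n$, $J$ and $M>1$, and condition on $(X_{(1)},\varepsilon)$. For each rational $q$ in the range of $\partial\rho$, which is an interval, choose $t_q$ with $q\in\partial\rho(t_q)$. Almost surely, no $\gamma$ solves equations $\varepsilon_i-z_i^T\gamma=t_{q_i}$ for $k+1$ different $i$.

For an integer $l$, the hyperplanes $\{\gamma:\varepsilon_i-z_i^T\gamma=t_q\}$ with $q\in l^{-1}\mathbb Z\cap[-M,M]$ divide $\mathbb R^k$ into $O(l^k)$ faces of all dimensions. On each face, monotonicity confines all but at most $k$ coordinates of $\varphi\in[-M,M]^n$ to intervals of length $1/l$. Hence $\Psi_M=\Psi\cap\{1/M\le\|\varphi\|\le M\}$ is covered by $O(l^{2k})$ cubes of side $1/l$.

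Choose a point $\varphi_0\in\Psi_M$ in each cube that meets $\Psi_M$. If $\|X_J\|\le M$ and the cube contains a zero of $X_J^T$, then $\|X_J^T\varphi_0\|\le M\sqrt n/l$. The conditional law of $X_J^T\varphi_0$ is Gaussian with covariance at least $\tau_1M^{-2}I$, so this event has probability $O(l^{-2k-1})$. Sum over the cubes, let $l\to\infty$ and then $M\to\infty$, and take the union over $J$. $\Box$

**Lemma 3.4** If $r^2\log n/n$ does not tend to zero in probability, then (1.1) fails to be sparse. If it does, and $\rho$ is a fixed Lipschitz loss or the least squares loss, then (1.1) has the oracle property.

**Proof.** By uniqueness, $v=X(\tilde\beta-\beta_0)$ is a function of $(V,\varepsilon)$. So Lemma 3.2(2) applies with $\Delta=r\sqrt{\log n/n}$.

In the first case, along a subsequence and with probability bounded away from zero, more than $2k$ of the $|\tilde\beta_j|$ with $j>k$ exceed a positive constant. Their weights vanish once $a\lambda_n$ is below that constant, and Lemma 3.3 applies.

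In the second case $\|\tilde\beta-\beta_0\|_\infty=o_P(1)$, and we argue as in [4]. Let $\varphi^o$ be a score vector of $\hat\beta^o$ with $X_{(1)}^T\varphi^o=0$, chosen as a function of $(X_{(1)},\varepsilon)$. Given these, $X_j^T\varphi^o$ is centered Gaussian with variance at most $\tau_2\|\varphi^o\|^2$. Hence
$$\max_{j>k}|X_j^T\varphi^o|/n=O_P(\|\varphi^o\|\sqrt{\log n}/n)=o_P(1).$$
Indeed, $\|\varphi^o\|\le C\sqrt n$ for a Lipschitz loss. For least squares, $\|\varphi^o\|\le C\|\varepsilon\|$ and $mr^2=\|P_V\varepsilon\|^2=(1+o_P(1))\|\varepsilon\|^2$.

Choose $\lambda_n\to0$ so slowly that whp it exceeds both this maximum and $\|\tilde\beta-\beta_0\|_\infty$. Then whp $\omega_j=0$ for $j\le k$ and $\omega_j=\lambda_n$ for $j>k$. By convexity,
$$Q_n(\beta)-Q_n(\hat\beta^o)\ge\sum_{j>k}\big(\lambda_n|\beta_j|-\beta_jX_j^T\varphi^o/n\big),$$
which is positive unless $\beta_{(2)}=0$. Uniqueness of $\hat\beta^o$ completes the proof. $\Box$

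**The proof of Theorem 2.2:** We apply Theorem 2.1 conditionally on $\varepsilon$. For fixed $M>0$ put $r_M^2=n/(M\log n)$ and
$$S_M=\frac{W(\alpha r_M)}{r_M^2}=\sum_i\min\{M\varepsilon_i^2\log n/n,\ \alpha^2\},\qquad\mu_M=ES_M .$$
Then $L=\sup_M\limsup_n\mu_M/m$ and $\operatorname{var}S_M\le2\mu_M\log n$. For large $n$, also
$$S_M\ge\frac{M\log n}{n}\sum_i\min(\varepsilon_i^2,1).$$
If $m=O(\log n)$ along a subsequence, this bound gives $L=\infty$. It also gives $S_M>2m$ whp along that subsequence when $M$ is large. Otherwise $m/\log n\to\infty$, and $S_M=\mu_M+o_P(\sqrt{m\mu_M})$.

Suppose that $L>1$. In either case there are $M,\eta>0$ with $S_M>(1+\eta)m$ whp along a subsequence. Since $W(\alpha t)/t^2$ is nonincreasing, Theorem 2.1(1) forces $r>r_M$ whp along it, for every loss.

Suppose that $L<1$. Then there is $\eta>0$ such that, for every $M$, $S_M<(1-\eta)m$ whp. For LAD, Theorem 2.1(2) forces $r<r_M$ whp. Both conclusions now follow from Lemma 3.4. $\Box$

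**The proof of Theorem 2.3:** With finite variance, Theorem 2.1(1) gives $r^2=O_P(n/m)$, so $m/\log n\to\infty$ is sufficient by Lemma 3.4. Otherwise $L=\infty$, as shown above.

Under (2.1), $E\min(\varepsilon_1^2,t^2)\asymp t^{2-\nu}$ for $t\ge1$. For each $M$ and large $n$, therefore,
$$\mu_M\asymp(M\log n)^{\nu/2}(n\alpha^2)^{1-\nu/2},$$
with constants independent of $M$. If $m=O(m_1)$ along a subsequence, then $\alpha^2\asymp\log n$ along it and $L=\infty$, so every loss fails.

Assume from now on that $m/m_1\to\infty$. Then $S_M=o_P(m)$ for every $M$. On $\{r\ge r_M\}$ we have
$$W_h(\alpha r)/r^2\le\max(h_-,h_+)^2S_M=o_P(m).$$
For $c=0$, Theorem 2.1(2) then shows that $P(r\ge r_M)\to0$. This settles LAD and quantile regression.

For the Huber loss, $mr^2\sim\max\{W(\alpha r),W(cn/m)\}$. The same bound shows that $r^2\log n/n\to0$ in probability if and only if
$$W(t)\log n/(mn)\to0\quad\text{in probability},\tag{3.10}$$
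where $t=cn/m$. For least squares the criterion is (3.10) with $t=\infty$.

For these $t$, the ratio of $W(t)$ to $n\min(t,n^{1/\nu})^{2-\nu}$ and its reciprocal are both $O_P(1)$. The upper bound follows from Markov's inequality and $\max_i|\varepsilon_i|=O_P(n^{1/\nu})$. For the lower bound, put $t'=\min(t,\eta n^{1/\nu})$. The number of $|\varepsilon_i|>t'$ is binomial with mean at least $\kappa_1n(t')^{-\nu}\ge\kappa_1\eta^{-\nu}$. It exceeds half its mean with probability at least $1-C\eta^\nu$, and each such error contributes at least $(t')^2$ to $W(t)$.

Thus (3.10) means $m_3/m\to0$ for least squares, and $\min\{(m_2/m)^{3-\nu},m_3/m\}\to0$ for the Huber loss. The thresholds are $\max\{m_1,m_3\}=m_3$ and $\max\{m_1,\min(m_2,m_3)\}$, respectively. Comparing the three sequences gives the table. $\Box$

**The proof of Theorem 2.4:** We compare $\varepsilon$ with a second draw from its conditional distribution, a standard device in Bayesian lower bounds. The volume count is in the spirit of the sparse recovery lower bound of Price and Woodruff [16].

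Put $K=\lceil n^{1-\nu/2}\rceil$ and pass to a subsequence on which $m\le C_0K\log n$. Let $I=\{i:|\varepsilon_i|>\sqrt n\}$. Using independent randomness, draw $\varepsilon'$ from the conditional law of $\varepsilon$ given $(V,I,\varepsilon_I,P_{V^\perp}\varepsilon)$. Then $(X,\varepsilon')$ has the same law as $(X,\varepsilon)$. The vector $v=\varepsilon'-\varepsilon$ lies in $V$ and is conditionally independent of $X$ given $V$. By equivariance,
$$\tilde\beta(X,X\beta_0+\varepsilon')-\tilde\beta(X,X\beta_0+\varepsilon)=X^+v .$$
We shall prove that
$$\|v\|\ge\kappa\sqrt{nK}\quad\text{whp}.\tag{3.11}$$

Given (3.11), Lemma 3.2(2) shows that whp more than $4k$ entries of $(X^+v)_{(2)}$ have modulus above some constant $2\kappa_0>0$. So one of the two estimates has more than $2k$ null coordinates of modulus above $\kappa_0$. As they have the same law, each has this property with probability at least $1/2-o(1)$. This proves the first assertion, and Lemma 3.3 gives the second.

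*Step 1: typical errors.* Put $t_j=\frac12(\kappa_1n/(2j))^{1/\nu}$ and $R=C_1\sqrt{nK}$, with $C_1\ge1$ large. Call $\varepsilon$ typical if

- $|I|\le C_1K$ and $\|\varepsilon_{I^c}\|\le R$;
- for every integer $j\in[K,n^{1-\nu/4}]$, at least $j$ errors have modulus above $2t_j$.

The first condition holds whp by (2.1) and Chebyshev's inequality. Each count in the second is binomial with mean at least $2j$, so the second condition fails with probability at most $\sum_{j\ge K}e^{-j/4}\to0$.

*Step 2: a first-moment bound.* Condition on $(I,\varepsilon_I)$ with $|I|\le C_1K$. The vector $y=\varepsilon_{I^c}$ has the product density $f$ of errors conditioned to lie in $[-\sqrt n,\sqrt n]$. Let $B$ consist of the columns of $\Gamma^T$ indexed by $I^c$, and let $q_B$ be the density of $By$ given $B$. Given $(B,y)$, the vector $v_{I^c}$ has density
$$w\longmapsto\frac{f(y+w)}{\det(BB^T)^{1/2}\,q_B(By)}\quad\text{on }\ker B .$$
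Whp $By$ lies in the ball of radius $2\sqrt mR$, whose volume is at most $(CR)^m$. The probability that it lies there and has $q_B(By)<(2CR)^{-m}$ is at most $2^{-m}$.

For measurable $\phi\ge0$,
$$E\Big[\det(BB^T)^{-1/2}\int_{\ker B}\phi(w)\,dw\Big]=\int_{\mathbb R^{I^c}}\frac{\phi(w)\,dw}{(2\pi\|w\|^2)^{m/2}} .$$
Indeed, with $n'=|I^c|$, both sides define rotation invariant measures that are homogeneous of degree $n'-m$. They agree on $e^{-\|w\|^2/2}$, because $\det(BB^T)^{1/2}$ is a product of independent variables $\chi_{n'},\dots,\chi_{n'-m+1}$ and $\prod_{i<m}E\chi_{n'-i}^{-1}=E\chi_{n'}^{-m}$.

Combining these facts, for any nonrandom $\varrho>0$,
$$P(\|v\|<\varrho)\le o(1)+\sup_{\varepsilon\text{ typical}}E\big[(C_2R/D)^m1\{D<\varrho\}\big],\tag{3.12}$$
where $D=\|y'-y\|$, the vector $y$ is fixed, and $y'$ has density $f$.

*Step 3: small balls.* Let $2C_1K\le j\le n^{1-\nu/4}$ and $R_j=t_j\sqrt j/2$. Choose $j$ errors of modulus above $2t_j$. At least $j/2$ of them lie outside $I$. If $D<R_j$, then at least $j/4$ of those coordinates satisfy $|y_i'|>t_j$. These events are independent, and each has probability at most $Cj/n\le Cn^{-\nu/4}$. For large $n$,
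$$P(D<R_j)\le2^j(Cn^{-\nu/4})^{j/4}\le n^{-\nu j/20}.\tag{3.13}$$

Put $j_l=2^lK$, and let $l_1$ be the largest $l$ with $j_l\le n^{1-\nu/4}$. The radii $R_{j_l}\asymp2^{-l(1/\nu-1/2)}\sqrt{nK}$ decrease in $l$. Since $m\le C_0K\log n$, there is a constant $l_0\ge1$ with $2^{l_0}\ge2C_1$ such that, for $l_0\le l<l_1$, the shell $R_{j_{l+1}}\le D<R_{j_l}$ contributes at most
$$\exp\{Cm(l+1)-\nu2^lK\log n/20\}\le e^{-lm}$$
to (3.12). The sum of these contributions tends to zero.

It remains to treat $D<R_{j_{l_1}}$. Using only $2m+1$ coordinates and the bounded error density gives $ED^{-2m}\le C^m$. By the Cauchy–Schwarz inequality and (3.13), this part contributes at most $n^{Cm-\nu j_{l_1}/40}$. This tends to zero because $m=o(n^{1-\nu/4})$.

Taking $\varrho=R_{j_{l_0}}\asymp\sqrt{nK}$ in (3.12) proves (3.11). $\Box$

## 4 Examples

The simulations of [2] use $\Sigma_{ij}=0.5^{|i-j|}$, whose eigenvalues lie in $[1/3,3]$, four fixed nonzero coefficients, and $p=[2\sqrt n]$. Table 1 lists the thresholds of Theorem 2.3 for this covariance and these coefficients. The entries are asymptotic orders, not simulation output.

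**Table 1.** Under $(A_4)$, the oracle property holds exactly when $(n-p)/m^*\to\infty$, with $m^*$ as listed.

| Errors | LAD, quantile | Huber | Least squares |
|---|---|---|---|
| $N(0,1)$, $t_5$, $0.9N(0,1)+0.1N(0,9)$ | $\log n$ | $\log n$ | $\log n$ |
| $t_{7/4}$ | $n^{1/8}\log n$ | $n^{1/7}\log n$ | $n^{1/7}\log n$ |
| $t_{5/4}$ | $n^{3/8}\log n$ | $n^{3/7}(\log n)^{4/7}$ | $n^{3/5}\log n$ |
| Cauchy | $n^{1/2}\log n$ | $n^{1/2}\log n$ | never holds |

The first row contains the three error distributions used in [2]. For them, $p$ can be as large as $n-\lceil\log^2n\rceil$, for example. In the other rows, Theorem 2.4 shows that no equivariant initial estimator lowers the LAD entry. Our proofs use the rotation invariance of the design, and we make no claim for non-Gaussian designs.
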